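# How Far the Nuisance Model of DRESS Can Be Enlarged: The Exponent 5/6 for Single-Index Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

DRESS improves a supervised estimator by weighting the labeled data with an estimated density ratio. For a fixed ratio model, many estimating equations give the same influence function. We show that they differ in how far the model can be enlarged.

We treat smooth single-index equations that do not change with the sample size and are solved near the true ratio. The ratio $n/n'$ of labeled to unlabeled sample sizes is held exactly fixed. The size $K$ of the model is its maximal leverage. We construct an equation that keeps the influence function for all models with $K=o(n^{5/6})$, without bias correction or sample splitting.

If $n\ne n'$, no equation in the class does better: each has a sharp threshold, equal to $n^{1/2}$, $n^{3/4}$ or $n^{5/6}$. If $n=n'$, the same holds for untransformed weights, but a suitable transformation of the weights reaches $K=o(n/\log n)$.

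## 1 Semi-Supervised Learning

Two independent samples are available:
$$(x_1,y_1),\dots,(x_n,y_n)\sim p(x,y),\qquad x'_1,\dots,x'_{n'}\sim p(x),\qquad\text{i.i.d.}$$
A possibly wrong model $p(y|x;\alpha)$, $\alpha\in\mathbb R^d$, is fitted through an estimating function $u_\alpha$. The target $\alpha_0$ solves $E[u_\alpha(X,Y;\alpha_0)]=0$. Two assumptions are in force throughout.

**(A1)** The objects $d$, $p$ and $u_\alpha$ do not depend on $n$. Near $\alpha_0$, the function $u_\alpha$ is $C^1$ in $\alpha$, and its derivative has an integrable envelope. At $\alpha_0$ it is square integrable, and its expected derivative is nonsingular.

**(A2)** The sample sizes tend to infinity with $r:=n/n'$ fixed. In particular, $r$ is rational.

## 2 Notations

We put
$$N:=n+n',\quad \lambda:=1-r,\quad \nu:=1-4r+r^2,$$
$$u:=u_\alpha(x,y;\alpha_0),\quad J:=-E[\partial u_\alpha(X,Y;\alpha_0)/\partial\alpha^T].$$
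The pooled covariates are $x_1,\dots,x_N$, where $x_{n+j}:=x'_j$.

A *feature map* is a function $s(x)\in\mathbb R^{d'}$ whose first component is $1$ and for which $G:=E[ss^T]$ is nonsingular. It may depend on $n$. Define
$$K(s):=\sup_x s(x)^TG^{-1}s(x),\qquad \Pi u(x):=E[us^T]G^{-1}s(x).$$
We always have $K(s)\ge d'$. The two are of the same order for the usual trigonometric and spline bases on a cube, if $p(x)$ is bounded away from zero.

For vectors in $\mathbb R^N$, products and functions act coordinatewise. We write $\langle v,v'\rangle:=N^{-1}\sum_iv_iv_i'$ and $\|v\|^2:=\langle v,v\rangle$. For a smooth function such as $\chi(t)$, the symbol $\chi_j$ denotes its $j$-th Taylor coefficient at $0$. Constants $C$ do not depend on $n$.

## 3 Background

The DRESS II estimator of Kawakita and Takeuchi (2014) has an expansion of the form
$$\hat\alpha-\alpha_0=A_n+o_p(n^{-1/2}),\tag{1}$$
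$$A_n:=J^{-1}\Big\{\frac1n\sum_{i=1}^nu(x_i,y_i)-\frac1{1+r}\Big(\frac1n\sum_{i=1}^n\Pi u(x_i)-\frac1{n'}\sum_{j=1}^{n'}\Pi u(x'_j)\Big)\Big\}.$$
The source paper characterizes all semi-supervised influence functions. By its Theorem 15, the expansion (1) is efficient if $\Pi u\to E[u|x]$ in $L^2$. This is the reason to enlarge the nuisance model. Its Theorem 13 recovers estimating equations from an influence function, but not uniquely. For example, a weight $w$ may be replaced by $f(w)$ for any $f$ with $f(1)=f'(1)=1$.

Weighting with a growing model is known to suffer from bias. Su et al. (2023) study logistic weights with sub-Gaussian covariates and a general propensity score. They find the threshold $d'\approx n^{1/2}$ and raise it to $n^{2/3}$, up to logarithms, by subtracting an estimate of the bias. In fixed dimension, Newey and Smith (2004) show that empirical likelihood removes a leading bias term that related methods retain.

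For regression adjustment, explicit corrections allow larger dimensions (Lei and Ding, 2021; Song, 2025), up to $o(n)$ (Lu et al., 2023). Those estimators add terms outside the weighted estimating equation, and our lower bound does not apply to them. We ask about the equations themselves:

- How far can the model be enlarged by a good choice of equation alone?
- Is there a size beyond which every choice fails?

### 3.1 Problem formulation

We use the density-ratio form of DRESS due to Kawakita and Kanamori (2013), which needs no correct model of $p(x)$. We pool the covariates as in DRESS II, allow a general link, and keep the free transformation $f$ of the source paper.

**Definition 1 (scheme).** A scheme is a triple $(\chi,\kappa,f)$ of $C^\infty$ functions, defined near $0$, $0$ and $1$ respectively, such that
$$\chi(0)=\chi'(0)=\kappa(0)=f(1)=f'(1)=1.$$
It may depend on $r$, but not on $n$, $p$ or $s$. With the ratio model $w(x;\eta):=1/\chi(\eta^Ts(x))$, its estimating equations are
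$$\sum_{i=1}^nu_\alpha(x_i,y_i;\alpha)\,f(w(x_i;\eta))=0,\tag{2}$$
$$\frac1n\sum_{i=1}^n\kappa(\eta^Ts(x_i))\,s(x_i)=\frac1N\sum_{i=1}^N\frac{\kappa(\eta^Ts(x_i))}{w(x_i;\eta)}\,s(x_i).\tag{3}$$

The true ratio corresponds to $\eta=0$. We always take the local solution, for which $\max_{i\le N}|\hat\eta^Ts(x_i)|$ and $|\hat\alpha-\alpha_0|$ are below sufficiently small constants.

**Definition 2 (critical exponent).** A scheme is *valid up to* $K_n\ge1$ if the following holds for every $(p,u_\alpha)$ satisfying (A1) and all feature maps with $K(s)\le K_n$: the local solution exists uniquely with probability tending to one, and it satisfies (1). The scheme has *critical exponent* $\gamma$ if it is valid up to $K_n$ exactly when $K_n=o(n^\gamma)$.

Theorems 9, 10 and 12 give the following answer.

| Class of schemes | Result |
|---|---|
| $n\ne n'$, any $f$ | Every scheme has exponent $1/2$, $3/4$ or $5/6$. |
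| $n=n'$, $f(w)=w$ | Every scheme has exponent $1/2$, $3/4$ or $5/6$. |
| Any $r$, $f(w)=w$ | An explicit scheme has exponent $5/6$. |
| $n=n'$, any $f$ | An explicit scheme is valid up to every $K_n=o(n/\log n)$. |

### 3.2 Class of all bias terms

We may generate the data by drawing $N$ pairs from $p(x,y)$ and revealing the labels of a uniformly chosen subset of size $n$. Condition on the $N$ pairs. Put $\xi_i=1/r$ if point $i$ is labeled, and $\xi_i=-1$ otherwise.

Let $H$ be the orthogonal projection of $\mathbb R^N$ onto the space $V$ of vectors $t=(\eta^Ts(x_i))_{i\le N}$. Let $h\le1$ be an upper bound for $\max_iH_{ii}$. Define
$$F:=f(1/\chi),\qquad \Phi(\xi,t):=\kappa(t)(1+\xi-\chi(t))+t,\qquad \Psi(\xi,t):=(1+\xi)F(t)-1+t.$$
Then (3) reads
$$t=H\Phi(\xi,t).\tag{4}$$
The weighted labeled average of a vector $v$ is $\langle v,1+\Psi(\xi,t)-t\rangle$. Both $\Phi$ and $\Psi$ have the form $\xi q_1(t)+q_0(t)$, with $q_1(0)=1$ and $q_0(t)=O(t^2)$.

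Let $E_*$ denote expectation under the actual law of $\xi$. Let $E_0$ refer to independent coordinates with the same marginal law, whose cumulants are
$$c_1=0,\quad c_2=1/r,\quad c_3=\lambda/r^2,\quad c_4=\nu/r^3.$$
The actual law is the independent law conditioned on an event of probability of order $N^{-1/2}$. For polynomials, a better comparison holds.

**Lemma 3.** If a polynomial $Z(\xi)$ of degree at most $D$ is nonnegative on $\{-1,1/r\}^N$, then $E_*Z\le C_DE_0Z$ for large $N$.

*Proof.* The mean of $Z$, given that $m$ points are labeled, is a polynomial of degree at most $D$ in $(m-n)/\sqrt N$. By the central limit theorem, each interval $[2j,2j+1]$, $0\le j\le D$, contains this variable with probability at least some $c>0$. Each interval therefore contains a point where the polynomial lies in $[0,E_0Z/c]$. Lagrange interpolation bounds its value at $0$. $\square$

We use three standard results.

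- *Grothendieck's inequality* (Pisier, 2012). If $a_i,b_j$ are Euclidean vectors of length at most one, then the matrix $(a_i^Tb_j/2)$ is a convex combination of matrices $(\epsilon_i\epsilon'_j)$ with $\epsilon_i,\epsilon_j'=\pm1$.
- *Hypercontractivity* (O'Donnell, 2014, Chapter 10). A polynomial $Z$ of degree $D$ satisfies $E_0Z^{2q}\le C_{D,q,r}(E_0Z^2)^q$.
- *Matrix Bernstein inequality* (Tropp, 2012). Let $Z_i$ be independent centered symmetric $m\times m$ matrices with $\|Z_i\|_{op}\le b$ and $\|\sum EZ_i^2\|_{op}\le b$. Then $\Pr(\|\sum Z_i\|_{op}>\delta)\le2m\exp(-\delta^2/(3b))$ for $\delta\le1$.

The next lemma resembles the graph bound of Mingo and Speicher (2012), but it gains a factor $h$ for each cycle.

**Lemma 4.** Let $\Gamma$ be a connected multigraph with cycle rank $\ell$ and distinguished vertices $o,o'$, possibly equal. Suppose that adding an edge $oo'$ makes it bridgeless. Then the matrix
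$$\Gamma_{ij}:=\sum_{\phi(o)=i,\ \phi(o')=j}\ \prod_{\text{edges }bc}H_{\phi(b)\phi(c)}$$
has operator norm at most $(2h)^\ell$. Here $\phi$ ranges over maps from the vertices to $\{1,\dots,N\}$.

*Proof.* We prove the claim while allowing each vertex $b$ an extra factor $d_b(\phi(b))\in[-1,1]$. Take an ear decomposition of the enlarged graph, starting from a cycle through the added edge. It builds $\Gamma$ from a path joining $o$ to $o'$ by adding $\ell$ open or closed ears.

If $\ell=0$, the matrix is a product of contractions. Otherwise, sum over the interior vertices of the last ear. This gives an entry of a matrix $HAH$ with $\|A\|_{op}\le1$, indexed by the ends of the ear. These entries are inner products of vectors of length at most $\sqrt h$. By Grothendieck's inequality, the ear can be replaced by $2h$ times an average of sign factors at its ends. Induction completes the proof. $\square$

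A *tree* $T$ will mean an ordered rooted tree with some marked vertices, in which every unmarked vertex has at least two children. Let $|T|$ be the number of marks. There are finitely many trees for each value of $|T|$.

If the children of the root carry subtrees $T_1,\dots,T_q$, define recursively
$$X_T:=\xi^{\epsilon}\prod_{j=1}^qY_{T_j},\qquad Y_T:=H(X_T-E_0X_T),$$
where $\epsilon=1$ for a marked root and $\epsilon=0$ otherwise.

A vertex with mark indicator $\epsilon$ and $q$ children corresponds to the monomial $\xi^\epsilon t^q$. For $Q\in\{\Phi,\Psi\}$, let $a_Q(T)$ be the product of the Taylor coefficients of these monomials, taken from $Q$ at the root and from $\Phi$ elsewhere.

Let $\mathcal P$ be a partition of the marks into blocks of size at least two. Identifying the vertices within each block gives a rooted graph with cycle rank $|T|-|\mathcal P|\ge|T|/2$. Write $\Gamma_{T,\mathcal P}(i)$ for its sum in Lemma 4, with $o=o'$ the root placed at $i$.

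Call a vertex *closed* if the marks of its subtree form a union of blocks. The edge above a non-root vertex becomes a bridge exactly when that vertex is closed. The *bias term of order* $\ell$ is
$$b^Q_\ell:=\sum_{T,\mathcal P}a_Q(T)\Big(\prod_{I\in\mathcal P}c_{|I|}\Big)\Gamma_{T,\mathcal P}.\tag{5}$$
This finite sum runs over pairs with cycle rank $\ell$ and no closed non-root vertex.

**Lemma 5.** Put $Q_{[j]}:=\sum_{|T|=j}a_Q(T)X_T$. For fixed $\ell$, $L$ and $T$, and every $v\in\mathbb R^N$,
$$\|b_\ell^Q\|_\infty\le Ch^\ell,\qquad \Big\|\sum_{j\le2L+1}E_0Q_{[j]}-\sum_{\ell\le L}b^Q_\ell\Big\|_\infty\le Ch^{L+1},\tag{6}$$
$$E_0\langle v,X_T-E_0X_T\rangle^2\le Ch^{|T|-1}\|v\|^2/N.\tag{7}$$

*Proof.* By the moment–cumulant formula, the expectation of an uncentered tree is the sum of $(\prod c_{|I|})\Gamma_{T,\mathcal P}$ over all partitions. Replacing some subtrees by their expectations restricts the sum to partitions in which their top vertices are closed. By inclusion–exclusion, $E_0X_T$ is the sum over partitions with no closed non-root vertex. These graphs are bridgeless, so Lemma 4 gives (6).

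For the covariance matrix of $X_T$, apply the same argument to two copies of $T$, with the roots also centered. Only partitions with no closed vertex remain. Each resulting graph is connected, and it is bridgeless once the roots are joined. Its cycle rank is $2|T|-|\mathcal P|-1\ge|T|-1$. Lemma 4 now gives (7). $\square$

### 3.3 Decomposition of the estimator

**Theorem 6 (decomposition).** Let $L\ge1$. Suppose that $b_\ell^\Phi=b_\ell^\Psi=0$ for all $\ell<L$ and all projections $H$. If $K(s)\le K_n=o(n^{1-1/(2L+1)})$, then the local solution exists uniquely with probability tending to one, and
$$\hat\alpha-\alpha_0=A_n+J^{-1}\langle u,\,b_L^\Psi-Hb_L^\Phi\rangle+o_p\big(n^{-1/2}+(K_n/n)^L\big).\tag{8}$$
Here the inner product is taken for each component of $(u(x_i,y_i))_{i\le N}$. In particular, the scheme is valid up to every $K_n=o(n^{1-1/(2L)})$.

*Proof.* Normalize $G=I$. By the matrix Bernstein inequality, the pooled Gram matrix is at least $I/2$ with probability tending to one. We may therefore take $h=2K_n/N$, so that $Nh^{2L+1}\to0$. The estimates in Steps 1–3 are uniform over such $H$.

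*Step 1: an approximate solution.* Put
$$t_{[j]}:=H(\Phi_{[j]}-E_0\Phi_{[j]}),\qquad \tilde t:=\sum_{j\le2L+1}t_{[j]},\qquad \rho_i:=\sum_{j\le 2L+1}|t_{[j]}(i)|^{1/j}.$$
Applying (7) to a row of $H$ gives $E_0t_{[j]}(i)^2\le Ch^j$. Hypercontractivity and Lemma 3 then give $E_*\rho_i^q\le C_qh^{q/2}$ for every $q$. Since $h$ is polynomially small, $\max_i\rho_i=o_p(1)$.

Taylor's theorem yields
$$Q(\xi_i,\tilde t_i)-\sum_{j\le2L+1}Q_{[j]}(i)=O(\rho_i^{2L+1}).\tag{9}$$
Indeed, every omitted product of the $t_{[j]}$ has indices summing to at least $2L+1$, and $\xi$ is bounded. Combining (9) with (6),
$$\|H\Phi(\xi,\tilde t)-\tilde t-Hb_L^\Phi\|=O_p(h^{L+1/2}).\tag{10}$$

*Step 2: the exact solution.* The matrix Bernstein inequality applies to $H\operatorname{diag}(\xi)H$ with $b=Ch$. Conditioning on the number of labels multiplies its tail bound by $O(\sqrt N)$. Hence $\omega:=\|H\operatorname{diag}(\xi)H\|_{op}=o_p(1)$.

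For $t,t'\in V$ with sup norms at most a small $\varepsilon$,
$$\|H\Phi(\xi,t)-H\Phi(\xi,t')\|\le C(\omega+\varepsilon)\|t-t'\|.\tag{11}$$
This proves local uniqueness.

Every $v\in V$ satisfies $\|v\|_\infty\le\sqrt{Nh}\,\|v\|$. Consider the ball in $V$ centered at $\tilde t$ with radius $2\|H\Phi(\xi,\tilde t)-\tilde t\|=O_p(h^L)$. All its elements have sup norm $o_p(1)$. By (10), (11) and the contraction principle, it contains a solution $\hat t$ of (4), and
$$\|\hat t\|_\infty=o_p(1),\qquad\|\hat t-\tilde t-Hb_L^\Phi\|=o_p(h^L).$$

*Step 3: weighted averages.* Let $\|v\|\le1$. Since $\partial_t\Psi(\xi,0)=-\xi$,
$$\langle v,\Psi(\xi,\hat t)-\hat t\rangle=\langle v,\Psi(\xi,\tilde t)-\tilde t\rangle-\langle v,(1+\xi)Hb_L^\Phi\rangle+o_p(h^L).$$
By Lemma 3, $\langle v,\xi Hb^\Phi_L\rangle$ has second moment at most $C\|Hb_L^\Phi\|_\infty^2/N=o(1/N)$.

Expand the first term using (9). For $j=1$ we have $\Psi_{[1]}-t_{[1]}=(I-H)\xi$. For $j\ge2$, the centered terms contribute $O_p(\sqrt{h/N})$, by (7) and Lemma 3. Their means are given by (6). Thus
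$$\langle v,(1+\xi)F(\hat t)\rangle=\langle v,1+(I-H)\xi\rangle+\langle v,b_L^\Psi-Hb_L^\Phi\rangle+o_p(N^{-1/2}+h^L).\tag{12}$$

*Step 4: the parameter of interest.* Apply (12) to each component of $u$. The residual $u-\Pi u$ is orthogonal to $s$ under $p$. Therefore, componentwise,
$$\|Hu-\Pi u\|^2\le2\Big|\frac1N\sum_{i\le N}s(x_i)(u-\Pi u)(x_i,y_i)\Big|^2=O_p(K_n/N).$$
It follows that $\langle u,1+(I-H)\xi\rangle=JA_n+o_p(n^{-1/2})$.

Let $U_n(\alpha)$ be the left side of (2) divided by $n$. The weights tend to one uniformly. By (A1), the derivative of $U_n$ thus converges uniformly near $\alpha_0$ to that of $Eu_\alpha$. Since $U_n(\alpha_0)=o_p(1)$, there is a unique local root, and $\hat\alpha-\alpha_0=(J^{-1}+o_p(1))U_n(\alpha_0)$.

This proves (8). Its middle term is $O_p((K_n/n)^L)$ by (6), which gives the last assertion. $\square$

## 4 Construction of Estimating Equations

We next compute the bias terms. Projections of rank one will suffice.

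Let $H_{ij}=e_ie_j$ with $\sum_ie_i^2=1$, and put $P_j:=\sum_ie_i^j$. A rooted graph then has the value
$$e_i^{\deg(\text{root})}\prod_{b\ne\text{root}}P_{\deg b}.$$
Give the variable $e$ weight $1$ and $P_j$ weight $j-2$. A graph with cycle rank $\ell$ gives a monomial of weight $2\ell$. Any finite list $e_i,P_3,P_4,\dots$ is algebraically independent for large $N$, so coefficients can be compared.

Define
$$\Lambda(a):=r^{-1}\log E_0\exp(ra\xi_1)=\frac{a^2}2+\frac{\lambda a^3}6+\frac{\nu a^4}{24}+\cdots,$$
$$S(a,t):=\Lambda(a\kappa(t))+a\{t-\kappa(t)(\chi(t)-1)\},$$
$$M(a,t):=1+\{1+\Lambda'(a\kappa(t))\}F'(t).$$
A superscript $(j)$ denotes the homogeneous part of degree $j$.

Substitute $t=z+a/2$. A double subscript $pq$ denotes the coefficient of $a^pz^q$ after this substitution. Let $\mathcal L$ be the linear map that sends $a^{q+1}z^q$ to $q!$ and all other monomials to zero.

**Lemma 7.** Put $R=M$ if $Q=\Psi$, and $R=a^{-1}\partial_tS$ if $Q=\Phi$. Let $B^Q_\ell(e;P)$ be the part of weight $2\ell$ in
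$$\mathcal L\Big[\sum_{j\ge1}e^{j+1}R^{(j)}\exp\Big(\sum_{p\ge3}P_pS^{(p)}\Big)\Big].\tag{13}$$
If $H$ has rank one and $b_j^\Phi=0$ for $j<\ell$, then $b^Q_\ell(i)=r^{-\ell}B_\ell^Q(e_i;P)$.

*Proof.* Let $\bar b_\ell^Q$ be the sum (5) with closed vertices allowed. We first show by induction on $\ell$ that $\bar b_\ell^Q=b_\ell^Q$.

In a term with a closed non-root vertex, cut off the maximal proper subtrees with closed top vertices. Fix the remaining part and the cycle ranks of the removed parts, and sum over the removed parts. Each gives a factor $H\bar b_j^\Phi$. Here $j<\ell$, because some mark, and hence some block, lies outside that subtree. These factors vanish by the induction hypothesis.

Now $\sum_\ell\bar b_\ell^Q(i)$ is the termwise expectation of $Q(\xi_i,\theta e_i)$, where $\theta$ is the formal power series in $\xi$ that solves
$$\theta=\varphi(\theta):=\sum_le_l\Phi(\xi_l,\theta e_l).$$
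Let $\mathcal L_0$ send $b^{q+1}t^q$ to $q!$ and all other monomials in $(b,t)$ to zero. Lagrange inversion gives, for any series $g$,
$$g(\theta)-g(0)=\sum_{j\ge1}\frac1j[t^{j-1}]\,g'(t)\varphi(t)^j=\mathcal L_0\big[g'(t)\exp(b\varphi(t))\big].$$

Take $g(t)=Q(\xi_i,te_i)$ and $b=ra$. Then $E_0g(0)=0$. By independence, the expectation of the last bracket is
$$e_iR(ae_i,te_i)\exp\Big(\frac{b^2}{2r}+r\sum_{p\ge3}P_pS^{(p)}(a,t)\Big).$$
These identities hold degree by degree in $\xi$. Each monomial in $e_i,P_3,\dots$ receives contributions from only finitely many degrees.

Under $\mathcal L_0$, multiplication by $\exp(b^2/(2r))$ has the same effect as replacing $t$ by $t+b/(2r)=t+a/2$. Indeed, both operations send $b^pt^q$ to $q!/(j!(2r)^j)$ if $q+1-p=2j\ge0$, and to zero otherwise. Finally, a monomial $a^{q+1}z^q$ accompanied by $m$ factors $P_p$ carries $r^{m-q-1}=r^{-\ell}$. $\square$

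Put $\tau:=-\kappa'(0)$. Direct expansion gives
$$S_{21}=-\chi_2,\qquad M_{10}=F_2-1=\tfrac12f''(1)-\chi_2.$$
Both vanish exactly when
$$\chi''(0)=f''(1)=0.\tag{C1}$$
Under (C1), the parts that we need are
$$\begin{aligned}
S^{(3)}&=\tau at^2-\tau a^2t+\tfrac\lambda6a^3,\\
S^{(4)}&=-(\kappa_2+\chi_3)at^3+(\kappa_2+\tfrac12\tau^2)a^2t^2-\tfrac12\lambda\tau a^3t+\tfrac\nu{24}a^4,\\
S^{(5)}&=(\tau\chi_3-\chi_4-\kappa_3)at^4+(\kappa_3-\tau\kappa_2)a^2t^3+\tfrac\lambda2(\kappa_2+\tau^2)a^3t^2+O(a^4),\\
M^{(1)}&=2t-a,\\
M^{(2)}&=3F_3t^2+(2+\tau)at-\tfrac\lambda2a^2,\\
M^{(3)}&=4F_4t^3+(3F_3-2\tau-\kappa_2)at^2+\lambda(1+\tau)a^2t-\tfrac\nu6a^3.
\end{aligned}$$
After the substitution $t=z+a/2$, we obtain $M_{01}=2$, $M_{02}=3F_3$, $M_{03}=4F_4$, and
$$\begin{aligned}
S_{12}&=\tau,\qquad S_{13}=-\kappa_2-\chi_3,\qquad 12S_{30}=2\lambda-3\tau,\\
4S_{31}&=\kappa_2-3\chi_3+2\tau^2-2\lambda\tau,\\
2S_{32}&=3(\tau\chi_3-\chi_4-\tau\kappa_2)+\lambda(\kappa_2+\tau^2),\\
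24S_{40}&=3\kappa_2-3\chi_3+3\tau^2-6\lambda\tau+\nu,\\
4M_{20}&=3F_3+4+2\tau-2\lambda,\\
M_{21}&=3F_4+3F_3-2\tau-\kappa_2+\lambda(1+\tau),\\
12M_{30}&=2M_{21}+3F_3-2\tau-\kappa_2+4\lambda(1+\tau)-2\nu.
\end{aligned}\tag{14}$$

**Lemma 8.** The terms $b_1^\Phi,b_1^\Psi$ vanish for all projections if and only if (C1) holds. Under (C1), the terms $b_2^\Phi,b_2^\Psi$ vanish for all projections if and only if
$$S_{31}=S_{32}=M_{21}=0,\qquad S_{30}S_{12}=S_{30}S_{13}=0,\qquad M_{20}S_{12}+M_{02}S_{30}=0.\tag{C2}$$

*Proof.* Since $H^2=H$, non-root vertices of degree two can be suppressed. The only bridgeless rooted graph with cycle rank one is then a loop, with value $H_{ii}$.

With cycle rank two, the graph is a figure eight or a theta graph, rooted either at a branch vertex or on an edge. The four values are
$$H_{ii}^2,\qquad\sum_jH_{ij}^3,\qquad\sum_jH_{ij}^2H_{jj},\qquad\sum_{j,l}H_{ij}H_{il}H_{jl}^2.$$
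For rank-one projections these become the distinct monomials $e^4$, $e^3P_3$, $e^2P_4$ and $e^2P_3^2$. Hence vanishing in rank one implies vanishing for every $H$.

Formula (13) gives $B_1^Q=R_{10}e^2$. Under (C1) it also gives
$$B_2^Q=R_{21}e^4+2(R_{20}S_{12}+R_{02}S_{30})e^3P_3+2R_{01}S_{31}e^2P_4+6R_{01}S_{30}S_{12}e^2P_3^2.\tag{15}$$
For $\Psi$ we have $R_{pq}=M_{pq}$, and for $\Phi$ we have $R_{pq}=(q+1)S_{p+1,q+1}$. Setting the coefficients to zero gives (C1) and (C2). $\square$

**Theorem 9.** For any fixed $r$, put $\tau=\frac23(1-r)$. The scheme
$$\chi(t)=1+t+\frac{1-\tau}3t^3-\frac{\tau(1-\tau)}6t^4,\qquad\kappa(t)=1-\tau t+(1-\tau+\tau^2)t^2,\qquad f(w)=w$$
is valid up to every $K_n=o(n^{5/6})$.

*Proof.* Condition (C1) is clear. We have
$$\lambda=\tfrac32\tau,\qquad\kappa_2=3\chi_3+\tau^2,\qquad\chi_4=-\tfrac12\tau\chi_3.$$
By (14), these give $S_{30}=S_{31}=S_{32}=0$. Since $F=1/\chi$,
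$$3F_3=-3(1+\chi_3)=\tau-4,\qquad 3F_4=3(1+2\chi_3-\chi_4)=5-\tfrac32\tau-\tfrac12\tau^2.$$
Hence $M_{20}=M_{21}=0$, and (C2) holds. Apply Lemma 8 and Theorem 6 with $L=3$. $\square$

For equal sample sizes, the freedom in $f$ gives much more.

**Theorem 10.** If $n=n'$, the scheme
$$\chi(t)=1+t,\qquad\kappa(t)=1,\qquad f(w)=3-3w^{-1}+w^{-2}$$
is valid up to every $K_n=o(n/\log n)$.

*Proof.* Here $\Phi=\xi$, so (4) has the unique solution $t=H\xi$. Moreover, $F(t)=1-t+t^2$.

The matrix Bernstein inequality again allows $h=2K_n/N$. Hoeffding's inequality and a union bound give $\|t\|_\infty=O_p(\sqrt{h\log N})=o_p(1)$, even after conditioning on the number of labels.

We have the exact identity
$$(1+\xi)F(t)=1+(I-H)\xi+(t^2-\xi t+\xi t^2).$$
The $i$-th coordinate of the last bracket has $E_0$-mean $c_2H_{ii}-c_2H_{ii}+c_3H_{ii}^2$. This is zero because $r=1$. The bracket is a combination of three trees with at least two marks. By (7) and Lemma 3, its inner product with $v$ is $O_p(\|v\|\sqrt{h/N})$. Step 4 of Theorem 6 now gives (1). $\square$

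## 5 Critical Exponents and Their Associated Counterexamples

The third bias term cannot be removed, except in the situation used in Theorem 10.

**Lemma 11.** Suppose that $r\ne1$ or that $f(w)=w$. If (C1) and (C2) hold, then $B_3^\Psi$ is not the zero polynomial.

*Proof.* Under (C1) and (C2), formula (13) gives the following coefficients of $B_3^\Psi$:
$$[e^2P_4^2]=48S_{40}S_{13},\qquad[e^4P_4]=6(M_{30}S_{13}+M_{03}S_{40}).\tag{16}$$
If also $S_{30}=0$, then $S^{(3)}=\tau az^2$, and
$$[e^2P_3^2P_4]=120\tau^2S_{40},\qquad[e^4P_3^2]=12\tau^2M_{30}.\tag{17}$$
We distinguish three cases and use (14) in each.

*Case 1: $S_{30}\ne0$.* Condition (C2) forces $\tau=S_{13}=M_{02}=0$, and hence $\lambda\ne0$. Together with $S_{31}=M_{21}=0$, this gives $\kappa_2=\chi_3=F_3=0$ and $F_4=-\lambda/3$. Thus
$$[e^4P_4]=-\lambda\nu/3.$$
The roots $2\pm\sqrt3$ of $\nu$ are irrational, so this coefficient is nonzero.

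*Case 2: $S_{30}=0$ and $\tau\ne0$.* Then $\lambda=\frac32\tau$ and $M_{20}=0$. Hence $3F_3=\tau-4$ and $\kappa_2=3\chi_3+\tau^2$. It follows that
$$24S_{40}=6\chi_3-3\tau^2+\nu,\qquad24M_{30}=-6\chi_3-8+10\tau+10\tau^2-4\nu.$$
The free coefficient $\chi_3$ cancels from their sum:
$$24(S_{40}+M_{30})=-8+10\tau+7\tau^2-3\nu=\frac{r^2-8r-11}9.$$
The roots $4\pm3\sqrt3$ are irrational. At least one coefficient in (17) is therefore nonzero.

*Case 3: $S_{30}=\tau=0$.* Then $r=1$, so $f(w)=w$ by assumption. We have $\kappa_2=3\chi_3$, $F_3=-1-\chi_3$, and, from $M_{21}=0$, $F_4=1+2\chi_3$. Consequently,
$$S_{13}=-4\chi_3,\qquad S_{40}=\frac{3\chi_3-1}{12},\qquad M_{30}=\frac{1-6\chi_3}{12}.$$
The coefficients in (16) become $16\chi_3(1-3\chi_3)$ and $24\chi_3^2-2$. They have no common zero. $\square$

Define the *order* $L$ of a scheme to be $1$ if (C1) fails, $2$ if (C1) holds and (C2) fails, and $3$ if both hold.

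**Theorem 12 (critical exponents).** Suppose that $r\ne1$ or that $f(w)=w$. A scheme of order $L$ has critical exponent
$$\gamma=1-\frac1{2L}\in\Big\{\frac12,\frac34,\frac56\Big\}.$$
More precisely, take the model $p(y|x;\alpha)=N(\alpha,1)$ with $u_\alpha=y-\alpha$. There are a fixed distribution $p(x,y)$, a constant $c>0$, and feature maps of dimension $k+1$ with $K(s)\le3k+1$, such that
$$\hat\alpha-\alpha_0=A_n+(c+o_p(1))(k/n)^L\tag{18}$$
whenever $\liminf k/n^\gamma>0$ and $k=o(n^{1-1/(2L+1)})$.

*Proof.* Validity for $K_n=o(n^\gamma)$ follows from Lemma 8 and Theorem 6. It remains to construct the example.

*The distribution.* Let $W$ take values in $[-\sqrt3,\sqrt3]$, with mean zero, variance one and moments $\mu_j$. Perturbing the uniform density by rescaled Legendre polynomials of degrees $3$ to $7$ lets $(\mu_3,\dots,\mu_7)$ range over an open set. Put
$$B(e):=B_L^\Psi(e;\mu)-e\,E[WB_L^\Phi(W;\mu)].$$
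We claim that $B$ is nonconstant for some choice of $W$.

The polynomial $B_L^\Psi$ contains only powers $e^j$ with $j\ge2$, so the claim holds if it is not identically zero. By Lemma 11 this covers $L=3$. If $B_L^\Psi\equiv0$, the formulas in the proof of Lemma 8 give
$$E[WB_L^\Phi(W;\mu)]=\begin{cases}-\chi_2\mu_3,&L=1,\\ 2S_{32}\mu_5+6S_{13}S_{30}\mu_3\mu_4,&L=2.\end{cases}$$
By the definition of $L$, this is a nonzero polynomial in $\mu$. The claim follows.

Fix such a $W$. Let $x=(U,W)$, where $U$ is independent of $W$ and uniform on $[0,1]$. Let $y$ be $B(W)-EB(W)$ plus independent standard normal noise. Then $\alpha_0=0$.

*The features.* Divide $[0,1]$ into equal intervals $I_1,\dots,I_k$, and take
$$s(x)=\big(1,\ \sqrt k\,W1_{I_1}(U),\ \dots,\ \sqrt k\,W1_{I_k}(U)\big)^T.$$
Then $G=I$ and $K(s)\le3k+1$. Since $N/k$ grows polynomially, Bernstein's inequality and a union bound give, for each fixed $j$,
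$$\max_{l\le k}\Big|\frac kN\sum_{i:\,U_i\in I_l}W_i^j-\mu_j\Big|=o_p(1).\tag{19}$$

*The bias.* Write $H=H^0+gg^T$, where $H^0$ projects onto the $k$ nonconstant features. The matrix $H^0$ is block diagonal with blocks of rank one. By (19), we can take $g_i=(1+o_p(1))/\sqrt N$ uniformly in $i$. With probability tending to one, $H^0$ and $gg^T$ have bounded absolute row sums, and their entries are $O(k/N)$ and $O(1/N)$ respectively.

Expand each edge of a graph in $b^Q_L$ as $H^0+gg^T$. If a term has an edge $gg^T$, choose a spanning tree that avoids this edge. This is possible because the graph is bridgeless. Bound the $L$ edges outside the spanning tree by their largest entries, and sum along the spanning tree. The term is $O((k/N)^{L-1}/N)=o((k/N)^L)$.

The remaining term is computed within a single block. Lemma 7, homogeneity and (19) give, uniformly in $i$,
$$b_L^Q(i)=\Big(\frac k{rN}\Big)^L\{B_L^Q(W_i;\mu)+o_p(1)\}.$$
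Applying (19) once more,
$$(b_L^\Psi-Hb_L^\Phi)(i)=\Big(\frac k{rN}\Big)^L\{B(W_i)-EB_L^\Phi(W;\mu)+o_p(1)\}.$$
Since $rN=(1+r)n$, Theorem 6 and the law of large numbers give (18) with
$$c=(1+r)^{-L}\operatorname{Var}B(W)>0.$$

Finally, suppose that $K_n\ge\delta n^\gamma$ along a subsequence, for some $\delta>0$. Choose $k=\lfloor\delta n^\gamma/4\rfloor$ there. Then $K(s)\le K_n$ for large $n$, and (18) contradicts (1). $\square$

If $k/n^\gamma\to\infty$ in (18), then $\sqrt n(\hat\alpha-\alpha_0)\to\infty$ in probability, while the supervised estimator remains $\sqrt n$-consistent. Thus safety itself fails beyond the threshold.

We locate some familiar schemes in this classification.

**Example 1: exponential ratio model.** The model of Kawakita and Kanamori (2013) has $\chi(t)=\exp(t)$. Condition (C1) fails, so the exponent is $1/2$ for every $\kappa$ and $f$, under the hypothesis of Theorem 12.

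**Example 2: calibration.** Exact matching of the feature means corresponds to $\kappa=1/\chi$ and $f(w)=w$. Under (C1), we have $\tau=1$ and $12S_{30}S_{12}=-(1+2r)\ne0$. The exponent is therefore at most $3/4$. Empirical likelihood, $\chi(t)=1+t$, attains this value.

**Example 3: binary likelihood.** Maximum likelihood for the labeling indicator corresponds to $\kappa=\chi'/\{\chi(1+r-r\chi)\}$ and $f(w)=w$. Under (C1), we have $\tau=\lambda$. If $r\ne1$, then $12S_{30}S_{12}=-\lambda^2\ne0$. If $r=1$, then $S_{31}=1/4$. The exponent is again at most $3/4$.

The scheme of Theorem 9 therefore tolerates larger models than calibration or binary likelihood with any link.

## 6 Conclusion

For smooth single-index DRESS equations and a fixed ratio of sample sizes, the bias caused by a growing model can be cancelled at the first two orders. It cannot also be cancelled at the third, unless the sample sizes are equal and the weights are transformed. The best threshold is thus $n^{5/6}$, while the exceptional case reaches $o(n/\log n)$.

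The lower bound for general $f$ uses the rationality of $n/n'$. We make no claim for varying ratios that approach $2\pm\sqrt3$ or $4+3\sqrt3$, where the obstruction in Lemma 11 can vanish. Equations with several nuisance indices, including the general two-equation system of the source paper, are also outside the class treated here.
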